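# Smart Proofs via Random Stakes: Tight Efficiency Bounds for SPRIG with Symmetrically Informed Skeptics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SPRIG protocol of Carré, Gabriel, Hongler, Lacerda and Capano, skeptics bet against the steps of a proof, and the proof is expanded where they bet, for at most $L$ levels. The aim is to obtain enough detail to trust the proof, and no more. We ask how close to this aim any choice of stakes and bounties can come.

We count the questions asked, add a damage $D$ if an invalid proof is accepted, and compare the expected total with that of an optimal referee. In our model, information is public, lemmas are independent, gaps cannot be repaired, the claimer answers whenever she can, and the skeptics play a Markov equilibrium. The parameters are chosen without knowledge of the proof. Given the claims along any one branch, the proof is invalid with probability at most $\varepsilon$.

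As $D\to\infty$ and then $\varepsilon\to0$, the best worst-case ratio achievable with fixed stakes and bounties is exactly $\sqrt L$. Drawing the stakes once, independently and uniformly, lowers the ratio to at most $1+r\approx1.478$ for every $L$, where $r^2e^{1+r}=1$. As $L\to\infty$, no distribution over stakes and bounties does better, however it correlates the levels.

## 1. Introduction

### 1.1. The Amount of Detail in a Proof

A referee who asks for the details of a step creates work for the author. A referee who does not ask may overlook a gap. The right decision depends on the chance of a gap and on the number of further questions needed to expose it.

SPRIG [1] hands this decision to a market. A claimer posts a list of statements together with a stake. A skeptic may question one of them by locking a bounty. The answer is a new list, which can be questioned in turn, and after $L$ levels only machine-checked proofs are admitted. The skeptic loses his bounty if the question is answered, and can win the stake if it is not.

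The authors of [1] argue that suitable parameters make the resulting tree both succinct and trustworthy. Their equilibrium analysis treats two players and two levels, without branching, and they leave the structure of the tree open [1, Section 4.5].

### 1.2. Limits of Stakes and Bounties

We study the tree in a setting favorable to the protocol. The skeptics know everything a referee would know, the claimer does not bluff, lemmas are independent, and every gap is fatal. We bound the ratio between the loss of a Markov equilibrium and that of the best adaptive referee, in the worst case over proofs. For a large damage $D$ and a small probability $\varepsilon$ of invalidity, the results are as follows.

- **Fixed parameters lose a factor $\sqrt L$.** No level-dependent choice of bounties, up stakes and down stakes does better. A single ratio of stake to bounty, used at every level, attains the bound.
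- **Random parameters lose at most a factor $1.478$.** Only the choice of stakes changes. They are drawn once and published before the debate. The constant $1+r$ is optimal as $L\to\infty$.

For the depth $L=9$ used as an illustration in [1], the optimal fixed parameters lose a factor $3$, and random stakes lose less than half of that. Both upper bounds hold for every $D$, with an extra factor $1/(1-\varepsilon)$. To our knowledge, no bound on this ratio was known in either direction.

### 1.3. Debates, Search and Random Incentives

#### 1.3.1. Debates and Disputes

Recursive challenges also underlie AI debate [2], for which instance-optimal protocols have recently been given [3], and blockchain dispute games [4, 5]. That literature mainly asks whether an honest party can defeat an adversary with limited resources. Our question is how much checking self-interested skeptics choose to do.

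#### 1.3.2. Costly Search

The referee's task is related to Weitzman's search problem [6] and its versions on trees [7, 8], which concern a single searcher. Constant-factor guarantees are known for delegating a search to one agent [9] and for coordinating inspections by a descending auction [10]. In SPRIG, successive steps of one search belong to different agents, and none of them pays for the steps after his own.

#### 1.3.3. Random Incentives

The closest idea that we know of comes from time-inconsistent planning [11]. Gravin, Immorlica, Lucier and Pountourakis [12] let an agent's present bias vary at random, and bound his inefficiency by comparison with equal-revenue distributions. Our random stakes produce thresholds with such a distribution. In [12] the distribution is a given trait of the agent, whereas here it is designed.

It is also classical that randomization helps in auditing [13] and in rent-or-buy problems [14], and TrueBit [4] pays random jackpots to keep verifiers attentive. Our proofs use none of these results.

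### 1.4. Outline

- Section 2 defines the model.
- Section 3 explains the two bounds informally.
- Section 4 states the results, extends them to variants of SPRIG, and discusses the assumptions.
- Appendix A constructs the examples and proves the lower bounds. Appendix B proves the upper bounds.

## 2. SPRIG on a Random Proof Tree

Fix an integer $L\ge1$ and a damage $D>0$. The statements of the root claim have *depth* $1$. A question about a statement of depth $i$ has level $L-i$ in the numbering of [1].

### 2.1. Drafts

Nobody knows whether a step can be expanded until it is questioned. The *type* of a statement records what can be seen beforehand.

**Definition 1.** A *draft* consists of:

- a finite set of types for each depth $1,\dots,L$;
- a root claim, which is a nonempty finite list of types of depth $1$;
- for each type of depth $i$, a finitely supported law for its *response*.

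A response is a *gap*, a machine-level proof, or, if $i<L$, a claim, that is, a nonempty finite list of types of depth $i+1$.

Drawing all responses independently produces the *complete tree* $\mathcal T$. The subtree of a statement includes the statement itself. A statement is *valid* if its subtree has no gap, and $V$ is the event that $\mathcal T$ has no gap.

We identify a statement with its *position*: the sequence of claims leading to it, with the place chosen in each. Only the finitely many positions $v$ with $\mathbb P(v\in\mathcal T)>0$ are considered.

**Definition 2.** The *doubt* of a draft is $\max_v\mathbb P(V^c\mid v\in\mathcal T)$.

We put no bound on the length of a claim. For a fixed accuracy, our lower bounds use $O(L)$ statements per claim.

### 2.2. Referees

A *referee* knows the draft and sees the root claim. He questions visible statements one at a time, adaptively, and sees their responses. When he stops, the proof is accepted unless he has seen a gap. If $Q$ is the number of questions and $A$ is the event of acceptance, his *loss* is
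$$\mathcal L=\mathbb E[Q]+D\,\mathbb P(A\setminus V).$$
Let $\mathrm{OPT}$ be the least loss of a referee. It is attained by a deterministic referee.

### 2.3. The Protocol Game

The *terms* $\Theta$ specify, for each depth $i$, a bounty $\beta_i>0$ and stakes $\sigma_i^\downarrow,\sigma_i^\uparrow\ge0$. We use the synchronous timing of [1, Section 2.4.4].

1. When a claim is posted, each of its statements is considered by its own risk-neutral skeptic. These skeptics know the draft and the terms, and decide simultaneously whether to ask. Not asking pays $0$.
2. The claimer posts the response to each question, unless it is a gap.
3. A question is *unanswered* if its response is a gap, or a claim on which some question is unanswered. The root is accepted if no question on it is unanswered.
4. The owner of an answered question of depth $i$ loses $\beta_i$.
5. The owner of an unanswered question of depth $i$ receives $\sigma_i^\uparrow$ if the response was a claim. He also receives $\sigma_i^\downarrow$ if his is the first unanswered question on its claim. Ties are broken by a fixed, possibly random, rule.

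No up stake is ever paid at depth $L$, so we set $\sigma_L^\uparrow=0$. The *threshold* at depth $i$ is
$$t_i=\frac{D\beta_i}{\sigma_i^\downarrow+\sigma_i^\uparrow}\in(0,\infty].$$

**Definition 3.** An *equilibrium* is a subgame-perfect equilibrium that is Markov: each skeptic's mixed action depends only on his claim, his place in it, and, measurably, the terms at his depth and deeper.

Equilibria exist by backward induction and Nash's theorem. The loss $\mathcal L$ of an equilibrium is defined by the same formula as for a referee. Equilibrium play is a particular randomized referee, so $\mathcal L\ge\mathrm{OPT}$ for every value of the terms.

*Random terms* are drawn once, independently of $\mathcal T$, and published before the first question. The loss then includes the expectation over this draw.

## 3. Informal Game-Theoretic Discussion

This section is motivation only. The proofs do not rely on it.

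### 3.1. Too Few Questions or Too Many

Suppose that a question has a small chance $\gamma/D$ of ending unanswered, so that it prevents an expected damage $\gamma$. A skeptic asks it roughly when $\gamma$ exceeds the threshold $t$. A referee compares $\gamma$ with the cost of the whole inquiry that the question starts.

If the first answer almost always settles the matter, this cost is about $1$, and the right threshold is $1$. If the matter stays open down to the machine level, the cost is $L$, and the right threshold is $L$. The skeptic faces the same bet in both cases. The best compromise minimizes $\max(t,L/t)$, which gives $t=\sqrt L$.

### 3.2. Uniform Stakes as a Charge per Question

Now let $t=r/U$, with $U$ uniform on $[0,1]$. A question of value $\gamma\ge r$ is skipped with probability $r/\gamma$. The expected value lost in this way is $r$, whatever $\gamma$ is.

Each follow-up question therefore lowers the prospects of the skeptics above it. They behave as if they were charged for the work that they set in motion, although the contract never measures that work.

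## 4. Equilibrium Analysis

All statements refer to the model of Section 2. The proofs are in the appendices.

### 4.1. Fixed Terms

**Proposition 4.**

(a) *Let $0<\eta\le\frac12$ and $D\ge8L^{3/2}/\eta^2$. For any fixed terms, there is a draft with doubt at most $\eta$ on which every equilibrium satisfies*
$$\mathcal L\ge(1-\eta)^3\sqrt L\cdot\mathrm{OPT}.$$

(b) *Fix any bounties, and set $\sigma_i^\uparrow=0$ and $\sigma_i^\downarrow=D\beta_i/\sqrt L$. On every draft with doubt at most $\varepsilon<1$, every equilibrium satisfies*
$$\mathcal L\le\frac{\sqrt L}{1-\varepsilon}\cdot\mathrm{OPT}.$$

In all our lower bounds, $\mathrm{OPT}>0$ and gaps occur only at the machine level.

### 4.2. Random Terms

Let $r\approx0.4777$ be the positive solution of $r^2e^{1+r}=1$.

**Proposition 5.**

(a) *For each $\eta>0$ there is a constant $C$ such that the following holds when $L\ge C$ and $D\ge CL^2$. For any joint law of the terms, there is a draft with doubt at most $\eta$ on which every equilibrium satisfies*
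$$\mathcal L\ge(1+r-\eta)\cdot\mathrm{OPT}.$$

(b) *Fix any bounties, set $\sigma_i^\uparrow=0$, and draw the $\sigma_i^\downarrow$ independently and uniformly from $[0,D\beta_i/r]$. For every $L$ and $D$, on every draft with doubt at most $\varepsilon<1$, every equilibrium satisfies*
$$\mathcal L\le\frac{1+r}{1-\varepsilon}\cdot\mathrm{OPT}.$$

A short list of default parameter sets cannot replace the uniform draw. A bounded ratio requires $\Omega(L)$ of them.

**Proposition 6.** *Let $0<\eta\le\frac12$ and $D\ge8L\sqrt{Ls}/\eta^2$. If the random terms take at most $s$ values, there is a draft with doubt at most $\eta$ on which every equilibrium satisfies $\mathcal L\ge\frac12(1-\eta)^3\sqrt{L/s}\cdot\mathrm{OPT}$.*

### 4.3. Variants and Extensions

Sections 2.4.2 and 2.4.3 of [1] propose dividing a stake among several questions and letting the parameters depend on the claim. We speak of *separate stakes* when every unanswered question of depth $i$ receives $\sigma_i^\downarrow$, whether or not it is the first.

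**Proposition 7.** *The lower bounds of Propositions 4, 5 and 6 also hold in each of the following variants:*

- *stakes are separate;*
- *the amounts paid also depend on the depth at which gaps are exposed;*
- *the terms also depend on the number of statements in each claim.*

With separate stakes, the bound on the doubt can be dropped, provided that the market is charged only for its questions about valid proofs.

**Proposition 8.** *With separate stakes and the terms of Proposition 5(b), every equilibrium on every draft satisfies*
$$\mathbb E[Q\mathbf 1_V]+D\,\mathbb P(A\setminus V)\le(1+r)\cdot\mathrm{OPT}.$$
*With the terms of Proposition 4(b), the same holds with $\sqrt L$ in place of $1+r$. Here $\mathrm{OPT}$ still counts all of the referee's questions.*

### 4.4. Discussion of the Assumptions

*Independence cannot be dropped.* Take a root claim with $K+1$ statements, where $K\le D$. One of the first $K$, chosen uniformly, is a gap with probability $K/D$. All other responses are machine-level proofs, and the proof of the last statement reveals which statement was chosen.

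A referee needs two questions. No skeptic questions the last statement, since he would surely lose his bounty. Each of the other statements contributes exactly $1$ to the loss, whether or not it is questioned. So all terms lose a factor at least $K/2$.

*The bound on the doubt cannot be dropped from Propositions 4(b) and 5(b).* Take a root claim with $K$ statements that are all certainly gaps, and break ties uniformly. All $K$ skeptics ask, while a referee needs one question.

The upper bounds do not address bluffing claimers, privately informed skeptics, repairable gaps, or the attacks of [1, Section 3.2]. The guarantee for random terms holds on average over the draw, and requires the draft to be fixed before the draw.

## 5. Conclusion

Even when all information is public, a SPRIG skeptic ignores the work that his question causes further down the tree. In our model, for large damage and small doubt, this costs a factor $\sqrt L$ under the best fixed terms. Uniformly random stakes reduce the factor to $1+r$, which is optimal for large $L$.

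We have not determined the best random terms for a given small $L$. We also do not know whether deterministic terms that react to earlier questions can achieve a bounded ratio.

## Appendix A. Examples and Lower Bounds

### A.1. When a Skeptic Asks

Fix the terms and an equilibrium. For a position $v$ of depth $i$, let $x_v$ be the probability that $v$ is questioned once it is visible. Let $f_v$ be the probability that this question, if asked, ends unanswered. Put
$$\gamma_v=\frac{Df_v}{1-f_v}\in[0,\infty].$$
By Definition 3, $f_v$ and $\gamma_v$ depend on the terms only through those at depths greater than $i$.

**Lemma 9.** *Let $v$ have depth $i$.*

(a) *If $x_v>0$, then $\gamma_v\ge t_i$.*

(b) *Suppose that the doubt is at most $\varepsilon<1$, and that either $\sigma_i^\uparrow=0$ or $v$ is never a gap. If $x_v<1$, then $(1-\varepsilon)\gamma_v\le t_i$.*

*With separate stakes, (a) still holds, and (b) holds with $\varepsilon=0$ whatever the doubt.*

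*Proof.* Write $\sigma=\sigma_i^\downarrow+\sigma_i^\uparrow$. Asking pays at most $\sigma f_v-\beta_i(1-f_v)$ in expectation. This must be nonnegative if $x_v>0$, which gives (a).

For (b), the other statements of the claim are all valid with probability at least $1-\varepsilon$, independently of the subtree of $v$. In that case no other question competes for the down stake. The up stake is either zero or paid whenever the question is unanswered. So asking pays at least $(1-\varepsilon)\sigma f_v-\beta_i(1-f_v)$, which must be nonpositive if $x_v<1$. With separate stakes there is no competition. ∎

### A.2. The Accordion

Choose a set $I$ of $m\ge1$ depths, an integer $K\ge1$, and $g>0$, such that
$$\delta:=(m+1)Kg/D<1.$$
Put $w_i=K$ for $i\in I$ and $w_i=1$ otherwise, and let $g_i=Kg/w_i$. The *accordion* is the following draft, with one type at each depth.

- The root claim has $w_1$ statements.
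- If $i<L$ and $w_{i+1}\ge w_i$, the response at depth $i$ is a claim with $w_{i+1}/w_i$ statements.
- If $i<L$ and $w_{i+1}<w_i$, it is a claim with one statement with probability $1/K$, and a machine-level proof otherwise.
- At depth $L$, it is a gap with probability $g_L/D$, and a machine-level proof otherwise.

**Lemma 10.** *The accordion has doubt at most $\delta$, and $0<\mathrm{OPT}\le\min(Kg,\,Km+L)$. For fixed terms and any equilibrium:*

(a) *If $t_i>g/(1-\delta)$ for some $i\in I$, then $\mathcal L\ge(1-\delta)Kg$.*

(b) *If $t_i<(1-\delta)^2g_i$ for all $i$, then $\mathcal L\ge Km$.*

*Proof.* On average, $\mathcal T$ has $w_i$ statements of depth $i$, and each has $g_i/D$ gaps in its subtree. Asking nothing thus loses at most $Kg$, and asking everything loses at most $Km+L$. Since $\mathbb P(V^c)>0$, we have $\mathrm{OPT}>0$.

Given $v\in\mathcal T$, any gap lies in the subtree of $v$, or in that of a sibling of $v$ or of one of its ancestors. Siblings occur only at depths in $I$, fewer than $K$ at each. The expected number of gaps is therefore at most $Kg/D+mKg/D=\delta$. This bounds the doubt.

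Let $u$ have depth $L$. Given $u\in\mathcal T$, the event that no other statement is a gap has probability at least $1-\delta$, and is independent of the response at $u$. The events "$u$ is the only gap of $\mathcal T$" are disjoint. Summing their probabilities gives, for $v$ of depth $i$,
$$\mathbb P(V^c)\ge(1-\delta)\frac{Kg}D,\qquad\mathbb P(v\text{ is invalid}\mid v\in\mathcal T)\ge(1-\delta)\frac{g_i}D.\tag{1}$$

(a) At depth $i$ we have $f_v\le g/D\le\delta$, so $\gamma_v\le g/(1-\delta)<t_i$. By Lemma 9(a), no question is asked at that depth. No gap is then exposed, and (1) gives the bound.

(b) We show, from depth $L$ upwards, that every statement is questioned. Suppose this holds at all depths greater than $i$. Then a question of depth $i$ is unanswered exactly when its statement is invalid. By (1),
$$(1-\delta)\gamma_v\ge(1-\delta)^2g_i>t_i.$$
Lemma 9(b) applies, since gaps occur only at depth $L$ and $\sigma_L^\uparrow=0$. It gives $x_v=1$. Hence $\mathbb E[Q]=\sum_iw_i\ge Km$. ∎

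We use the accordion through two tests.

**Lemma 11.** *Let $0<\eta\le\frac12$, $\kappa=(1-\eta)^3$ and $h>0$.*

(a) *Let $i$ be a depth and $D\ge4Lh/\eta^2$. There is a draft with doubt at most $\eta$ on which $\mathcal L\ge\kappa h\cdot\mathrm{OPT}$, for all fixed terms with $t_i>h$ and all equilibria.*

(b) *Let $I$ be a set of $m\ge1$ depths, $K\ge1$ an integer, and $D\ge8(m+1)Kh/\eta$. There is a draft with doubt at most $\eta$ on which $\mathcal L\ge(\kappa m/h)\cdot\mathrm{OPT}$, for all fixed terms with $t_i\le h$ on $I$ and $t_i\le Kh$ elsewhere, and all equilibria.*

*Proof.* (a) Take $I=\{i\}$, $K=\lceil L/\eta\rceil\le2L/\eta$ and $g=(1-\eta)h$. Then $\delta\le\eta$, and Lemma 10(a) gives
$$\frac{\mathcal L}{\mathrm{OPT}}\ge\frac{(1-\eta)^2hK}{K+L}\ge\kappa h.$$

(b) Take $g=h/\kappa\le8h$. Then $\delta\le\eta$ and $(1-\delta)^2g>h$. Lemma 10(b) gives $\mathcal L/\mathrm{OPT}\ge m/g$. ∎

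### A.3. Proofs of Propositions 4(a) and 6

For Proposition 4(a), take $h=\sqrt L$. If some threshold exceeds $h$, use Lemma 11(a). Otherwise use Lemma 11(b) with $I=\{1,\dots,L\}$ and $K=1$. Both give the factor $\kappa\sqrt L$, and both apply when $D\ge8Lh/\eta^2$.

For Proposition 6, take $h=\sqrt{Ls}$. Suppose that some value of the terms has probability at least $1/(2s)$ and a threshold above $h$. Then Lemma 11(a) gives the factor $\kappa h/(2s)$. Otherwise, all thresholds are at most $h$ with probability at least $\frac12$, and Lemma 11(b) gives the factor $\kappa L/(2h)$. Both factors equal $\frac12\kappa\sqrt{L/s}$. ∎

### A.4. Proof of Proposition 5(a)

Let $h$ be a large integer, to be chosen in terms of $\eta$ alone, with $h^{-2}\le\eta$. We apply Lemma 11 with accuracy $h^{-2}$ in place of $\eta$. Put
$$\kappa=(1-h^{-2})^3,\qquad q=\frac r{\kappa h-1},\qquad m=\lceil(1+1/r)h\rceil.$$
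Assume $L\ge h^3$ and $D\ge4h^5L^2$. For large $h$, this meets the conditions on $D$ in each use of the lemma below.

**High thresholds must be rare.** Let $i$ be a depth and $z\in\{h,Lh\}$. The loss is at least $\mathrm{OPT}$ for every value of the terms. So Lemma 11(a) gives a draft on which
$$\mathcal L\ge\bigl[1+(\kappa z-1)\,\mathbb P(t_i>z)\bigr]\,\mathrm{OPT}.$$
If the bracket is at least $1+r$ for some $i$ and $z$, we are done. Otherwise, for every $i$,
$$\mathbb P(t_i>h)\le q,\qquad\mathbb P(t_i>Lh)\le\frac r{\kappa Lh-1}\le\frac qL.\tag{2}$$

**Some $m$ thresholds are then often low together.** Let $\varphi$ be the fraction of depths with $t_i\le h$, so that $\mathbb E\varphi\ge1-q$. Draw $m$ depths uniformly, independently of each other and of the terms. By Jensen's inequality, their thresholds are all at most $h$ with probability
$$\mathbb E[\varphi^m]\ge(1-q)^m.$$
The probability that two of the drawn depths coincide is at most $m^2/L$. Hence some set $I$ of exactly $m$ depths satisfies
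$$\mathbb P(t_i\le h\text{ for all }i\in I)\ge(1-q)^m-m^2/h^3.$$

By (2) and a union bound, the threshold conditions of Lemma 11(b), with this $I$ and $K=L$, hold with probability at least
$$p=(1-q)^m-m^2/h^3-q.$$
Since $\kappa m/h>1$ for large $h$, the resulting draft has
$$\mathcal L\ge\bigl[1+p\,(\kappa m/h-1)\bigr]\,\mathrm{OPT}.$$

The bracket depends only on $h$. As $h\to\infty$, we have $qm\to1+r$, $p\to e^{-1-r}$ and $\kappa m/h-1\to1/r$. The bracket therefore tends to $1+e^{-1-r}/r=1+r$. Choose $h$ so that it is at least $1+r-\eta$, and take $C=4h^5$. ∎

### A.5. Proof of Proposition 7

The proofs above use the payoffs only through Lemma 9, which holds for separate stakes. In an accordion all gaps have depth $L$, so payments that depend on the depth of the gaps reduce to ordinary terms.

For the third variant, note that the values of $K$ used in each proof are bounded independently of the terms. Pad every claim of every test to one common size, using statements whose response is always a machine-level proof. The terms then depend only on the depth, and have the same law in all tests. The added statements are never questioned, and they change neither the doubt nor $\mathrm{OPT}$. ∎

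## Appendix B. Upper Bounds

### B.1. A Comparison Lemma

We use the conventions that $1/\infty=0$ and that a product with a vanishing indicator is zero.

**Lemma 12.** *Suppose that the bounties are fixed, the up stakes vanish, and $t_1,\dots,t_L$ are independent. Suppose that $\rho\ge1$ satisfies the following two conditions.*

(U1) *For all $i$ and all $z\ge1$, we have $(z-1)\,\mathbb P(t_i\ge z)\le\rho-1$.*

(U2) *Whenever $1\le j\le k\le L$ and each $\gamma_i\in[0,\infty]$ is a measurable function of $t_{i+1},\dots,t_L$,*
$$\mathbb E\Bigl[\mathbf 1\{t_i\le\gamma_i\text{ for }j\le i\le k\}\Bigl(\sum_{i=j}^k\frac1{\gamma_i}-1\Bigr)^{+}\Bigr]\le\rho-1.$$

*Then, on every draft with doubt at most $\varepsilon<1$, every equilibrium satisfies*
$$(1-\varepsilon)\,\mathcal L\;\le\;\mathbb E[Q\mathbf 1_V]+(1-\varepsilon)D\,\mathbb P(A\setminus V)\;\le\;\rho\cdot\mathrm{OPT}.\tag{3}$$
*With separate stakes, the second inequality holds with $\varepsilon=0$ on every draft.*

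*Proof.* We run the market and an optimal referee on the same tree. We compare both with a third process, in which the market is forced to ask the referee's questions.

**The coupling.** Draw independently the terms, a response at every position, and a uniform coin at every position. The responses determine $\mathcal T$. Let $\xi_v=1$ if the coin at $v$ is less than $x_v$, and $\xi_v=0$ otherwise. The market questions the set $M$ of all $v\in\mathcal T$ such that $\xi=1$ at $v$ and at all its ancestors. Thus $Q=|M|$, and $A$ is the event that $M$ contains no gap.

Say that $v$ *fails* if its response is a gap, or a claim containing a statement $u$ that fails and has $\xi_u=1$. Given the terms, this event has probability $f_v$. It involves only the responses in the subtree of $v$ and the coins strictly below $v$.

Let an optimal deterministic referee question the set $R=\{v_1,v_2,\dots\}$, in this order, and let $A^*$ be the event that he accepts. Define $M_n$ in the same way as $M$, after setting $\xi$ to $1$ at $v_1,\dots,v_n$. These sets increase from $M_0=M$ to $M':=M_{|R|}$, which contains $R$. Let $A'$ be the event that $M'$ contains no gap.

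**Step 1: the referee's questions.** On $A\setminus A'$, take the first $n$ such that $M_n$ contains a gap. Then $\xi_{v_n}=0$, and the gap lies in the subtree of $v_n$. No strict descendant of $v_n$ has been modified yet, so $v_n$ fails. Hence
$$\mathbf 1_{A\setminus A'}\le\sum_{v\in R}(1-\xi_v)\,\mathbf 1\{v\text{ fails}\},\qquad|M\cap R|\le\sum_{v\in R}\xi_v.$$

The referee decides to question $v$ before he sees any response in its subtree. So the event $\{v\in R\}$ is determined by the responses outside that subtree, and is independent of the pair $(\xi_v,\mathbf 1\{v\text{ fails}\})$. Given the terms, the two members of this pair are independent. With $z_v=(1-\varepsilon)Df_v$, we obtain
$$\mathbb E|M\cap R|+(1-\varepsilon)D\,\mathbb P(A\setminus A')\le\sum_v\mathbb P(v\in R)\;\mathbb E\bigl[\xi_v+(1-\xi_v)z_v\bigr].$$

Let $v$ have depth $i$. By Lemma 9(b), $\xi_v=0$ implies $z_v\le t_i$ almost surely. Therefore
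$$\xi_v+(1-\xi_v)z_v\le1+(z_v-1)^+\,\mathbf 1\{t_i\ge z_v\}.$$
Now $z_v$ depends only on the deeper thresholds, so it is independent of $t_i$. By (U1), the right side has expectation at most $\rho$. Thus
$$\mathbb E|M\cap R|+(1-\varepsilon)D\,\mathbb P(A\setminus A')\le\rho\,\mathbb E|R|.\tag{4}$$

**Step 2: the other questions.** Condition on a transcript of the referee in which he finds no gap. This fixes $R$ and the responses on $R$. The other responses, the coins and the terms keep their joint law. Until (5), all probabilities are conditional on the transcript.

For a position $u\notin R$, let $O_u$ be the event that $u\in M'$ and that $\mathcal T$ has no gap outside the subtree of $u$. Given $\Theta$, it is independent of the event that $u$ fails. If $u\in M'$ and $V$ holds, then $O_u$ holds and $u$ does not fail. Consequently
$$\mathbb P(u\in M',V\mid\Theta)\le\mathbb P(O_u\mid\Theta)\,(1-f_u)=D\,\mathbb E\Bigl[\frac{\mathbf 1\{O_u,\ u\text{ fails}\}}{\gamma_u}\Bigm|\Theta\Bigr].$$
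The equality uses the definition of $\gamma_u$. Note that $\gamma_u>0$ whenever $\mathbb P(O_u\mid\Theta)>0$, by Lemma 9(a).

On $V^c$, let $\Pi$ be the set of those $u\in\mathcal T\setminus R$ whose subtree contains every gap of $\mathcal T$. Since $R$ is closed under taking ancestors, $\Pi$ is empty or a path with consecutive depths. It is determined by the responses alone. Put
$$S=\sum_{u\in\Pi}\frac1{\gamma_u},\qquad W=\{t_{\operatorname{depth}(u)}\le\gamma_u\text{ for all }u\in\Pi\}.$$
We make two observations.

- If $O_u$ holds and $u$ fails, then $u\in\Pi$ and $M'$ contains a gap.
- If $M'$ contains a gap, then it contains all of $\Pi$. Since $\Pi$ is disjoint from $R$, we have $\xi=1$ on $\Pi$, and Lemma 9(a) gives $W$.

Summing over $u$ now yields
$$
\begin{aligned}
\mathbb E\bigl[|M'\setminus R|\,\mathbf 1_V\bigr]+D\,\mathbb P(A'\setminus V)
&\le D\,\mathbb E\bigl[\mathbf 1_{V^c}\bigl(\mathbf 1_{A'}+S\,\mathbf 1_{(A')^c}\bigr)\bigr]\\
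&\le D\,\mathbb E\bigl[\mathbf 1_{V^c}\bigl(1+\mathbf 1_W(S-1)^+\bigr)\bigr]\\
&\le\rho D\,\mathbb P(V^c).
\end{aligned}
$$
For the last line, condition on all responses. This fixes $\Pi$ and leaves the law of the terms unchanged, so (U2) applies.

If the referee finds a gap, neither $V$ nor $A'$ can hold. Averaging over all transcripts therefore gives, unconditionally,
$$\mathbb E\bigl[|M'\setminus R|\,\mathbf 1_V\bigr]+D\,\mathbb P(A'\setminus V)\le\rho D\,\mathbb P(A^*\setminus V).\tag{5}$$

**Step 3: adding up.** We have
$$Q\mathbf 1_V\le|M\cap R|+|M'\setminus R|\,\mathbf 1_V,\qquad A\setminus V\subseteq(A\setminus A')\cup(A'\setminus V).$$
Adding (4) and (5) proves the second inequality of (3). So far the doubt has entered only through Lemma 9(b), which proves the assertion about separate stakes.

Finally, the family $(\xi_v)$ is indexed by positions and is independent of the responses. So whenever $\mathbb P(v\in M)>0$,
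$$\mathbb P(V\mid v\in M)=\mathbb P(V\mid v\in\mathcal T)\ge1-\varepsilon.$$
Summing over $v$ gives $\mathbb E[Q\mathbf 1_V]\ge(1-\varepsilon)\mathbb E[Q]$, which proves the first inequality of (3). ∎

### B.2. Proofs of Propositions 4(b), 5(b) and 8

It remains to check (U1) and (U2) for the two choices of terms.

**Fixed terms.** Here $t_i=\sqrt L$, and we take $\rho=\sqrt L$. Condition (U1) is immediate. On the event in (U2), each $\gamma_i$ is at least $\sqrt L$, so the sum is at most $L/\sqrt L=\rho$.

**Uniform stakes.** Here $t_i=r/U_i$, with independent uniform $U_i\in[0,1]$, and we take $\rho=1+r$. Since $\mathbb P(t_i\ge z)\le r/z$, condition (U1) holds.

For (U2), let $W$ be the event and $S$ the sum appearing there. For every constant $\gamma\in(0,\infty]$,
$$\mathbb P(t_i\le\gamma)=(1-r/\gamma)^+\le e^{-r/\gamma}.$$
So the variable $Y_i=\mathbf 1\{t_i\le\gamma_i\}\,e^{r/\gamma_i}$, which is a function of $t_i,\dots,t_L$, satisfies $\mathbb E[Y_i\mid t_{i+1},\dots,t_L]\le1$. Integrating out $t_j,t_{j+1},\dots,t_k$ in this order gives
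$$\mathbb E\bigl[\mathbf 1_We^{rS}\bigr]=\mathbb E[Y_j\cdots Y_k]\le1.$$

The inequality $x^+\le e^{x-1}$, applied to $x=r(S-1)$, gives
$$(S-1)^+\le\frac{e^{-1-r}}r\,e^{rS}=r\,e^{rS}.$$
Hence $\mathbb E[\mathbf 1_W(S-1)^+]\le r$, which is (U2). Lemma 12 now gives all three propositions. ∎
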